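# How Much is Brain Data Worth When You Choose the Stimuli?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an experimenter make brain data more valuable by choosing what the subject sees? Lewis, Wang, Schwab and Pitkow priced neural recordings in units of task labels, for one estimator and random stimuli. We study their linear Gaussian model with Gaussian parameters, a fixed number of latents, $d$ input dimensions and $D\ge d$ recording channels. We optimize over all estimators and all closed-loop choices of stimuli with no more than the usual energy, in the limit of large $d$ with many more than $d$ trials.

When labels are numerous but noisy enough to leave a constant error, we determine the optimal value of brain data, including its leading constant. A constant improvement takes a total recorded signal $s$ of order $d+\sqrt D$, while stimuli fixed in advance need at least order $\sqrt{dD}$. For $D\gg d^2$ the optimum follows a compound interest law: until it saturates, the information that labels carry about the brain's features is multiplied by $\exp(s^2/4D)$. When $D\ge d^2$ and the noise-normalized number of labels satisfies $1\ll N\ll d$, the benefit jumps from nothing to its maximum at $s=2\sqrt{D\log(d/N)}$. An explicit procedure attains both limits.

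## 1 Introduction

Neural recordings are expensive, so it matters how many task labels they can replace. Lewis et al. [1] made this question precise. In their model, a subject views random inputs, the learner estimates the features that drive the recordings, and those features regularize a regression. They derive an exchange rate between brain samples and labels. In their formula the rate falls as recordings accumulate, and the number of channels matters only through the total signal they carry.

How far can this rate be improved? The experimenter controls the estimator and also the stimuli. Stimuli matter because the learner has two unknowns: the input features to which the brain responds, and the pattern across channels in which the response appears. We call the second the *readout*. When a weak signal is spread over many channels, finding the readout is the main cost.

This suggests a feedback loop. A few labels give a rough guess at the relevant feature. Showing that guess to the subject evokes a larger response than a random input does, which helps locate the readout. A better readout extracts more from every recording already made, which improves the guess.

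In this paper we compute how much such feedback can gain. In two high-dimensional regimes, with Gaussian parameters and a fixed number of latents, we give a design and prove that no design or estimator improves on its leading constant. The saving over stimuli fixed in advance can be of order $\sqrt d$ in the number of recordings.

## 2 Related Work

**Value of Brain Data.** We take the model and the notion of value from [1]. That analysis concerns a two-stage ridge estimator, with dimensions fixed and sample sizes growing. We let the dimensions grow as well, so our results do not contradict it.

**Closed-Loop Neuroscience.** Adaptive stimulus selection is an established experimental method [2, 3, 4]. The closest work is by Wagenmaker et al. [5], who design inputs for low-rank regression. They mix isotropic inputs with inputs along the currently estimated features, and report that an equal mixture works best in practice. Our design has the same two ingredients. Their theory bounds the error for given inputs and compares it with a bound for unbiased estimators. Ours bounds all adaptive experiments, including the period before the features are known.

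**Low-Rank Estimation.** With isotropic stimuli the recordings form a spiked matrix. The scale $\sqrt{dD}$ is known for that problem [6], as are exact Bayes errors [7, 8]. We use this scale only as a baseline.

**Adaptive Lower Bounds.** Lattimore and Hao [9] showed, for bandit phase retrieval, that an adaptive learner can gain information at an increasing rate. Huang et al. [10] used the noisy power method [11] for related problems, and our drive stage is an iteration of that kind. Rajaraman et al. [12] bound learning trajectories in ridge bandits by differential equations, up to constants and logarithms. Recursive bounds on an adaptive learner's progress also appear in [13, 14]. We follow this general strategy, using the van Trees inequality [15]. The new ingredients are a pathwise curvature bound for an unknown readout, and a decomposition of arbitrary stimuli that loses no constant factor. To our knowledge, neither the rate nor the constant was known for this problem.

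## 3 Problem Setup

**Generative Model.** There are $d$ inputs, $k$ latents and $D\ge d$ channels. As in [1], recordings and labels follow

$$
r_t=H^\top(A^\top x_t+\nu_t)+z_t,\qquad y=X\beta+\sigma_y z_y. \tag{1}
$$

The latent noise is $\nu_t\sim N(0,\sigma_\ell^2I_k)$. The noises $z_t,z_y$ and the $n_T\times d$ matrix $X$ of task inputs are standard Gaussian. We draw the parameters as

$$
A=U/\sqrt d,\qquad H=\sqrt{\kappa/D}\;\Omega^\top,\qquad \beta=\big(\sqrt{1-m^2}\,u+m\,u'\big)/\sqrt d .
$$

Here $U\in\mathbb R^{d\times k}$, $\Omega\in\mathbb R^{D\times k}$ and $u'\in\mathbb R^d$ are standard Gaussian, and $u$ is the first column of $U$. All these sources of randomness are independent. Replacing $u$ by any unit combination of the columns gives the same problem.

For large $d$, the matrix $A$ is nearly orthonormal, $\beta$ has norm near one, and $m\in[0,1)$ is the misalignment of [1]. The parameter $\kappa$ is the single-trial signal-to-noise ratio of one latent, summed over channels. The scalar parameters are known to the learner.

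**Stimulus Designs.** A *design* chooses $x_1,\dots,x_{n_B}$ subject to $|x_t|^2\le d$, the mean energy of a random input. It may use the labels, all earlier recordings and independent randomness. A design is *label-guided* if it does not use the recordings. It is *blind* if it uses neither recordings nor labels.

**Evaluation and Value.** The error is $\varepsilon=\mathbb E|\hat\beta-\beta|^2$, the excess risk on isotropic test inputs. Predicting zero gives $\varepsilon=1$. Let $\varepsilon^*(n_B,n_T)$ be the infimum over designs and estimators. The *value* $v_T$ is the least $v\ge0$ with $\varepsilon^*(0,n_T+v)\le\varepsilon^*(n_B,n_T)$, and the *exchange rate* is $\rho=v_T/n_B$. We measure resources by

$$
s=\kappa n_B,\qquad \tau=s^2/D,\qquad N=n_T/\sigma_y^2 .
$$

**Regimes.** In our limits, $k$, $m$ and $\sigma_\ell$ are fixed, $d\to\infty$ and $n_B/d\to\infty$. Other parameters may vary with $d$.

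- *Ample labels:* $D\ge d$, $n_T/d\to\infty$ and $N/d\to\lambda_T\in(0,\infty)$. The label noise therefore grows.
- *Scarce labels:* $D\ge d^2$, $\sigma_y$ is bounded away from zero, $N\to\infty$ and $N/d\to0$.

## 4 Results

**The optimal value of brain data.** Consider the ample regime. Define

$$
\psi(x)=\frac{(1-m^2)x}{1+m^2x},\qquad \lambda=\psi(\lambda_T).
$$

The function $\psi$ converts a signal-to-noise ratio for the task into one for the brain feature $u$, and conversely. Thus $\lambda$ measures what the labels say about $u$. The cheapest way for recordings to add a further $\Gamma>0$ costs

$$
S(\Gamma)=\min_{P>\Gamma d}\left\{P+DP\int_0^\Gamma\frac{1+(\lambda+\gamma)^{-1}}{(P-\gamma d)^2}\,\mathrm d\gamma\right\}. \tag{2}
$$

Precisely, if $\Gamma$ is fixed and $s/S(\Gamma)\to1$, then (Appendix, Theorem 2)

$$
\varepsilon^*(n_B,n_T)\to\frac1{1+\lambda_T+\psi(\Gamma)},\qquad v_T=(1+o(1))\,\sigma_y^2\,d\,\psi(\Gamma). \tag{3}
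$$

With $h(\Gamma)=\Gamma+\log(1+\Gamma/\lambda)$, the cost satisfies

$$
\max\big\{\Gamma d,\;2\sqrt{Dh(\Gamma)}\big\}\le S(\Gamma)\le \Gamma d+2\sqrt{Dh(\Gamma)} . \tag{4}
$$

**Design makes the readout free when $D\ll d^2$.** In this range (4) gives $\Gamma\sim s/d$, which is what a learner who knew $H$ would obtain.

This allows a comparison with [1], where value is measured against least squares. On that scale, (3) becomes

$$
\frac{\sigma_y^2 d}{m^2+(1-m^2)/(1+\Gamma)} .
$$

For $k\ll d\ll n_B$, the leading term in equation (3) of [1] is this expression with $s/d$ in place of $1+\Gamma$. For large $s/d$, that formula therefore describes the best possible experiment when $D\ll d^2$. When $D\gg d^2$, no experiment achieves $\Gamma$ of order $s/d$ at these error levels.

**Beyond $d^2$ channels, brain data earns compound interest.** For $D\gg d^2$, (4) gives $\tau/4\to h(\Gamma)$. In the limit, the total information $\Lambda=\lambda+\Gamma$ obeys

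$$
\Lambda e^{\Lambda}=\lambda e^{\lambda}\cdot\exp\!\Big(\frac{\kappa^2n_B^2}{4D}\Big). \tag{5}
$$

For an aligned brain ($m=0$) and small $\Lambda$, this reads $n_T+v_T\approx n_T\exp(\kappa^2n_B^2/4D)$. Recordings multiply the labels already collected.

The exchange rate is now proportional to $\psi(\Gamma)/\sqrt{h(\Gamma)}$. It vanishes as $\Gamma\to0$, and for $m>0$ it peaks at an intermediate dataset size. Very small datasets are thus a poor purchase, as in the nonconcavity of the value of information described by Radner and Stiglitz [16].

**Is feedback necessary?** For all $D\ge d$, all $k$ and all sample sizes, every estimator satisfies (Appendix, Theorem 1)

$$
d\,(1-\varepsilon)\le
\begin{cases}
C\,(1+N+\tau)&\text{for blind designs,}\\
C\,(1+N)(1+\tau)&\text{for label-guided designs,}\\
C_\delta\,(1+N)\,e^{(1+\delta)\tau/4}&\text{for all designs.}
\end{cases} \tag{6}
$$

Here $\delta>0$ is arbitrary, and the constants depend only on $\sigma_\ell$ and $\delta$. Without feedback, recordings earn at most simple interest. In the ample regime, blind designs give no limiting improvement when $s=o(\sqrt{dD})$. Optimal design then saves a factor of order at least $\min\{\sqrt{D/d},\sqrt d\}$ in recordings.

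**With scarce labels, the benefit is all or nothing.** In the scarce regime, suppose that $s/\big(2\sqrt{D\log(d/N)}\big)\to\theta\in(0,\infty)$. Then (Appendix, Theorem 3)

$$
\varepsilon^*(n_B,n_T)\to\begin{cases}1&\text{if }\theta<1,\\ m^2&\text{if }\theta>1.\end{cases} \tag{7}
$$

The error $m^2$ could not be improved even by knowing $A$. This threshold also shows that the constant $1/4$ in (6) is sharp.

| Design | Signal $s$ needed for any limiting improvement, with scarce labels |
|---|---|
| Blind | at least order $\sqrt{dD}$ |
| Label-guided | at least order $\sqrt{dD/N}$ |
| Closed-loop | $(2+o(1))\sqrt{D\log(d/N)}$, and this suffices |

## 5 Methods

**Probe and Drive Student (PADS).** A *block of energy $E$* along a unit vector $q$ presents $\sqrt{dE/(\kappa n')}\,q$ for $n'=\lceil E/\kappa\rceil$ trials. The summed response divided by $\sqrt{n'}$ is

$$
\bar r=D^{-1/2}\,\Omega\big(\sqrt E\,U^\top q+\sqrt\kappa\,\nu\big)+z, \tag{8}
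$$

with fresh noises $\nu\sim N(0,\sigma_\ell^2I_k)$ and $z\sim N(0,I_D)$.

*Probe stage.* Run a block of energy $P/d$ along each coordinate axis. Stack the responses as the rows of $R\in\mathbb R^{d\times D}$.

*Drive stage.* Start from an estimate of $u$ computed from the labels. In each round, run a block along the current estimate and map its response to input space by

$$
\hat r=(RR^\top)^{-1/2}R\,\bar r .
$$

Then update the estimate with a multiple of $\hat r$. Lemmas 7 and 8 give the energies and weights. When $D=O(d)$, a single drive block and the simpler map $R\bar r/|\bar r|$ suffice.

**Interpretation.** The two terms in (2) are the costs of probing and driving. Every round reuses the same probe data with a better readout. For $D\gg d^2$, the optimal split between the stages tends to one half each.

**Lower bound sketch.** An arbitrary design has no stages, so we construct them. We maintain a subspace containing every direction in which the posterior second moment of $u$ has been large. The part of a stimulus inside this subspace counts as drive, and the rest counts as probe. Only drive can excite the brain strongly. The posterior curvature gained outside the subspace is at most about the probe energy times the fraction of the readout learned. These two constraints lead to the integral in (2).

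## 6 Discussion

When weak signals are spread over many channels, the worth of brain data depends on the protocol that collected it. A number of trials that is useless with fixed stimuli can deliver the full benefit in closed loop.

The gain relies on linear responses to strongly driving stimuli, whereas real neurons saturate. Theorem 1 quantifies this dependence within the model. If the mean squared drive is at most $\mu$ times its usual level, a constant improvement needs $s$ of order at least $\sqrt{dD/\mu}$.

Our errors are averages over Gaussian parameters, so the learner has no anatomical knowledge of the readout. The task inputs are not designed. The lower bounds hold for any number of latents, but we prove attainability only for fixed $k$. In particular, we make no claim about the fMRI example of [1], which has hundreds of strong latents.

# Appendix

## A Proofs

### A.1 Notation

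- We write $n=n_B$, $\epsilon^2=\kappa/D$, $q_t=x_t/\sqrt d$ and $\alpha(x)=x/(1+x)$.
- The vector $g$ is the first column of $\Omega$, and $\mathbf e_1=(1,0,\dots,0)^\top\in\mathbb R^k$.
- $\Pi_V$ and $\Pi_V^\perp$ project onto a subspace $V$ and its complement. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean, operator and Frobenius.
- In finite-sample statements, $C$ depends only on $\sigma_\ell$ and its subscripts. In limits, constants may depend on all fixed parameters.

We use one fact from [17]. For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.

### A.2 General

**Lemma 1 (Reduction to the brain feature).** Let $M=X^\top X/(\sigma_y^2d)$ and $F=\psi(M)$. Fix a design, let $\hat u$ be the posterior mean of $u$, and let $\varepsilon$ be the Bayes error.

(a) The label log-likelihood of $u$ is quadratic with Hessian $-F$, and $\mathbb E\operatorname{tr}F\le N$.

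(b) We have $d(1-\varepsilon)\le N+\mathbb E|\hat u|^2$ and $\varepsilon\ge m^2(1-N/d)$.

(c) In the ample regime, $\mathbb E|\operatorname{tr}F-\lambda d|=o(d)$. Uniformly over designs,

$$
\varepsilon=\frac{m^2}{1+m^2\lambda_T}+\frac{1-m^2}{(1+m^2\lambda_T)^2}\cdot\frac{\mathbb E|u-\hat u|^2}{d}+o(1).
$$

If the last fraction equals $1/(1+\lambda+\Gamma)$, the right side is $1/(1+\lambda_T+\psi(\Gamma))+o(1)$.

*Proof.* Given $X$ and $u$, the labels are Gaussian with mean $\sqrt{(1-m^2)/d}\,Xu$ and covariance $\sigma_y^2I+m^2XX^\top/d$. This gives the Hessian. Also $F\preceq M$ and $\mathbb E\operatorname{tr}M=N$.

Given $u$ and the labels, $u'$ is independent of the recordings and is Gaussian with covariance $\Sigma=(I+m^2M)^{-1}$. The conditional mean of $\sqrt d\,\beta$ is $\sqrt{1-m^2}\,\Sigma u$ plus a function of the labels. Hence

$$
d\,\varepsilon=m^2\,\mathbb E\operatorname{tr}\Sigma+(1-m^2)\,\mathbb E|\Sigma(u-\hat u)|^2. \tag{9}
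$$

Since $\mathbb E\operatorname{tr}(I-\Sigma)\le N$, the second claim in (b) follows. The same bound gives $\mathbb E|\hat u'|^2\le N$ for the posterior mean of $u'$. The first claim then follows from

$$
d(1-\varepsilon)=\mathbb E\big|\sqrt{1-m^2}\,\hat u+m\hat u'\big|^2\le\mathbb E|\hat u|^2+\mathbb E|\hat u'|^2.
$$

In the ample regime $\mathbb E\|M-\lambda_TI\|^2\to0$. The function $\psi$ is 1-Lipschitz, and $|u-\hat u|^2/d$ has bounded second moment. With (9), these facts prove the estimates in (c). The final identity is algebra. ∎

**Lemma 2 (Cost curve).** The bounds (4) hold. For $0<\Gamma_1<\Gamma_2$ there is $\vartheta<1$, independent of $d$ and $D$, with $S(\Gamma_1)\le\vartheta S(\Gamma_2)$.

*Proof.* The numerator in (2) is decreasing and has integral $h(\Gamma)$. The weight $(P-\gamma d)^{-2}$ is increasing and is at least $P^{-2}$. By Chebyshev's integral inequality, the second term of (2) therefore lies between $Dh(\Gamma)/P$ and $Dh(\Gamma)/(P-\Gamma d)$. Minimizing gives (4).

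Choose $\vartheta\in(\Gamma_1/\Gamma_2,1)$ with $h(\Gamma_1/\vartheta)\le\vartheta^2h(\Gamma_2)$. Let $P$ be optimal for $\Gamma_2$, and use $\vartheta P$ for $\Gamma_1$. After rescaling $\gamma$, its second term is at most

$$
\vartheta^{-1}DP\int_0^{\Gamma_1/\vartheta}\frac{1+(\lambda+\gamma)^{-1}}{(P-\gamma d)^2}\,\mathrm d\gamma .
$$

Because the weight is increasing, this integral is at most $h(\Gamma_1/\vartheta)/h(\Gamma_2)\le\vartheta^2$ times the integral up to $\Gamma_2$. Both terms have thus shrunk by a factor $\vartheta$. ∎

### A.3 Information in an Adaptive Experiment

For the lower bounds we give the learner extra information. We reveal columns $2,\dots,k$ of $U$ and $\Omega$ at the start, and reveal $\nu_t$ after trial $t$. This can only decrease $\mathbb E|u-\hat u|^2=d-\mathbb E|\hat u|^2$. After subtracting known terms, the observations are

$$
r_t=\epsilon\,\xi_t\,g+z_t,\qquad \xi_t=\langle q_t,u\rangle+\nu_t,
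$$

where $\nu_t$ is now scalar.

Let $\mathcal F_t$ contain everything known after trial $t$, including the labels and the design's randomness. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The vector $q_t$ is $\mathcal F_{t-1}$-measurable and $|q_t|\le1$. With sums over $i\le t$, set

$$
e_t=\epsilon^2\sum\xi_i^2,\qquad c_t=1+e_t,\qquad b_t=\epsilon\sum\xi_ir_i,\qquad G_t=\epsilon^2\sum q_iq_i^\top .
$$

Note that $\operatorname{tr}G_t\le s/D$. Given $u$ and $\mathcal F_t$, the law of $g$ is $N(b_t/c_t,I/c_t)$. Integrating out $g$ shows that the posterior density $\pi_t$ of $u$ is proportional to its posterior given the labels times $e^{\ell_t(u)}$, where

$$
\ell_t(u)=-\frac D2\log c_t+\frac{|b_t|^2}{2c_t}.
$$

**Lemma 3 (Curvature).** There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E\le C(1+\tau)$ and the following property. At the true $u$, simultaneously for all $t\le n$ and all subspaces $W$, with $\Pi=\Pi_W^\perp$,

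$$
-\operatorname{tr}(\Pi\nabla^2\ell_t)\le\alpha(e_t)\,D\big(\operatorname{tr}(\Pi G_t)+5\|\Pi G_t\Pi\|\big)+\dim W+\mathcal E .
$$

*Proof.* Drop the index $t$, and put

$$
w=\epsilon^2\sum\xi_iq_i,\qquad Z=\epsilon\sum q_iz_i^\top,\qquad \zeta=\epsilon\sum\xi_iz_i,\qquad \Theta=\frac Dc+\frac{|b|^2}{c^2}.
$$

Differentiating with the data held fixed gives

$$
\nabla^2\ell=-\Theta G+\frac{2D}{c^2}ww^\top+\frac1cBB^\top,\qquad B=\epsilon\sum q_ir_i^\top-\frac2c\,wb^\top .
$$

At the true $u$ we have $b=(c-1)g+\zeta$. Thus $B=Z+wf^\top$ with $f=(2/c-1)g-2\zeta/c$, and

$$
-\operatorname{tr}(\Pi\nabla^2\ell)\le\Theta\operatorname{tr}(\Pi G)-\frac1c\Big(\|\Pi Z\|_F^2-2|\Pi w|\,|\Pi Zf|\Big). \tag{10}
$$

*Bounding the terms.* Extend the vectors to $\bar q_i=(q_i,\nu_i)$ and $\bar u=(u,1)$, so that $\xi_i=\langle\bar q_i,\bar u\rangle$. Define $\bar Z$ and $\bar G$ using $\bar q_i$. Let $Q=\bar Z\bar Z^\top-D\bar G$, and let $Q^0$ be its upper left $d\times d$ block. Since $|\operatorname{tr}(\Pi_WQ^0)|\le\sqrt{\dim W}\,\|Q\|_F$,

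$$
\|\Pi Z\|_F^2\ge D\operatorname{tr}(\Pi G)-|\operatorname{tr}Q^0|-\|Q\|_F^2-\dim W .
$$

Next, $\zeta=\bar Z^\top\bar u$, so $Z\zeta-Dw$ consists of the first $d$ coordinates of $Q\bar u$. Put $\Delta=|Zg|+2\|Q\|_F|\bar u|$. Then $|\Pi Zf|\le2D|\Pi w|+\Delta$, and so

$$
2|\Pi w|\,|\Pi Zf|\le5D|\Pi w|^2+\Delta^2/D .
$$

Cauchy–Schwarz gives $|\Pi w|^2\le(c-1)\|\Pi G\Pi\|$. Substituting these bounds into (10) proves the inequality, with

$$
\mathcal E=\max_{t\le n}\Big\{\frac sD|\Theta_t-D|+|\operatorname{tr}Q^0_t|+\|Q_t\|_F^2+\frac{\Delta_t^2}D\Big\}.
$$

*Bounding the remainder.* Conditionally on $(u,g)$, both $Q_t$ and $Z_tg$ are martingales. The increment of $Q_t$ is

$$
\epsilon\,\bar q_t(\bar Z_{t-1}z_t)^\top+\epsilon\,(\bar Z_{t-1}z_t)\bar q_t^\top+\epsilon^2(|z_t|^2-D)\,\bar q_t\bar q_t^\top .
$$

We have $\mathbb E[\|\bar Z_{t-1}\|_F^2\mid u,g]\le C\epsilon^2Dt$. Hence the Frobenius norm of the increment and the trace of its upper block have second moments at most $C\epsilon^4Dt$, given $(u,g)$. These sum to at most $C\tau$. Similarly, $\mathbb E|Z_ng|^2\le s$.

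Finally, $\Theta_t=\mathbb E[|g|^2\mid u,\mathcal F_t]$ is a martingale with mean $D$ and variance at most $2D$. Doob's $L^2$ inequality now gives

$$
\mathbb E\,\mathcal E\le C\big(\sqrt\tau+\tau+s/D+\tau(d+1)/D\big)\le C(1+\tau),
$$

where we used $D\ge d$. ∎

We now split each stimulus into drive and probe. Fix an integer $K\ge4$ and set $V_{-1}=\{0\}$. Obtain $V_t$ from $V_{t-1}$ by adding all eigenvectors of

$$
\Pi^\perp_{V_{t-1}}\,\mathbb E_t[uu^\top]\,\Pi^\perp_{V_{t-1}}
$$

whose eigenvalues exceed $K$. Define

$$
o_t=\mathbb E_t|\Pi_{V_t}u|^2,\qquad \phi_t=|\Pi_{V_{t-1}}q_t|^2,\qquad P_t=\kappa\sum_{i\le t}(1-\phi_i),\qquad \tilde\xi_t=\langle q_t,\Pi_{V_{t-1}}u\rangle .
$$

Both $\phi_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable, and $\kappa\sum_{t\le n}\phi_t=s-P_n$.

**Lemma 4 (Drive and probe).**

(a) We have $\tilde\xi_t^2\le\phi_t|\Pi_{V_{t-1}}u|^2$ and $\mathbb E_{t-1}(\xi_t-\tilde\xi_t)^2\le K+\sigma_\ell^2$. Also $|\mathbb E_nu|^2\le o_n+K$.

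(b) The process $o_t-K\dim V_t$ is a submartingale that is nonnegative at $t=0$. In particular, $\mathbb E\dim V_t\le d/K$.

*Proof.* By construction, $\mathbb E_t\langle v,u\rangle^2\le K|v|^2$ for every $\mathcal F_t$-measurable $v\perp V_t$. This and Cauchy–Schwarz give (a). For (b), $o_t$ equals $\mathbb E_t|\Pi_{V_{t-1}}u|^2$ plus the eigenvalues added at time $t$, each of which exceeds $K$. Also $\mathbb Eo_t\le d$. ∎

Let $W_t$ be spanned by $V_t$ and the top $\min(K,d)$ eigenvectors of $G_t$, chosen measurably. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\Pi_{W_t}u$.

**Lemma 5 (Conditional van Trees inequality).** For every $\mathcal F_t$-measurable vector $v$ and every $\mathcal G_t$-measurable $a\in[0,1]$,

$$
\mathbb E\big[|\Pi^\perp_{W_t}(u-v)|^2\,\big|\,\mathcal G_t\big]\ge2ad-2\dim W_t-a^2\,\mathbb E\Big[d+\operatorname{tr}F+\alpha(e_t)\Big(P_t+\frac{5s}K\Big)+\mathcal E\,\Big|\,\mathcal G_t\Big].
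$$

*Proof.* Write $\Pi=\Pi_{W_t}^\perp$, $d'=d-\dim W_t$ and $\Psi=\Pi\nabla\log\pi_t(u)$. For fixed data, $\ell_t$ is bounded above by $\frac12\sum|r_i|^2$ and has derivatives of polynomial growth. We may therefore integrate by parts along $W_t^\perp$, which gives

$$
\mathbb E[\langle u-v,\Psi\rangle\mid\mathcal G_t]=-d',\qquad
\mathbb E[|\Psi|^2\mid\mathcal G_t]=\mathbb E[d'+\operatorname{tr}(\Pi F)-\operatorname{tr}(\Pi\nabla^2\ell_t)\mid\mathcal G_t].
$$

Since $V_{i-1}\subseteq W_t$ for $i\le t$, we have $D\operatorname{tr}(\Pi G_t)\le P_t$. Removing the top eigenvectors gives $D\|\Pi G_t\Pi\|\le s/K$. Now expand $\mathbb E[|\Pi(u-v)+a\Psi|^2\mid\mathcal G_t]\ge0$ and apply Lemma 3. ∎

### A.4 Limits on the Growth of Information

Say that a design has *drive at most $\mu$*, where $\mu\ge1$, if $\frac1n\sum_t\mathbb E\langle q_t,u\rangle^2\le\mu$.

**Theorem 1 (Simple and compound interest).** Let $D\ge d$. The following hold for every estimator.

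(a) If the drive is at most $\mu$, then $d(1-\varepsilon)\le C(1+N+\mu\tau)$. One can take $\mu=1$ for blind designs and $\mu=1+N$ for label-guided designs.

(b) For every design and every $\delta>0$, we have $d(1-\varepsilon)\le C_\delta(1+N)e^{(1+\delta)\tau/4}$.

(c) In the ample regime, if the drive is at most $\mu$ and $\mu\tau=o(d)$, then $\varepsilon\ge1/(1+\lambda_T)-o(1)$. This is the limiting error without brain data.

*Proof.* Put $\bar e_t=\mathbb E_te_t$ and

$$
\mathcal M_t=\mathbb E_t\big[|u|^2-d+\operatorname{tr}F+\mathcal E\big]+2K-\frac2K\big(o_t-K\dim V_t\big).
$$

By Lemma 4 this is a supermartingale, with $\mathbb E\mathcal M_0\le N+C(1+\tau)+2K$. Apply Lemma 5 with $a=1$ and $v=0$, and take $\mathbb E_t$. Using $o_t\le\mathbb E_t|u|^2-\mathbb E_t|\Pi^\perp_{W_t}u|^2$ and $\dim W_t\le K+\dim V_t$, we obtain

$$
(1-2/K)\,o_t\le\mathcal M_t+(P_t+5s/K)\,\bar e_t. \tag{11}
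$$

By Lemmas 1(b) and 4(a), it suffices for (a) and (b) to bound $\mathbb Eo_n$.

(a) Take $K=4$ in (11), and use $P_n\le s$ and $s\,\mathbb Ee_n\le(\mu+\sigma_\ell^2)\tau$. Blind stimuli are independent of $u$, so $\mu=1$ works for them. Given the labels, $u$ has covariance $(I+F)^{-1}\preceq I$, and its mean has expected squared norm at most $\mathbb E\operatorname{tr}F\le N$. So $\mu=1+N$ works for label-guided designs.

(b) Define $\Phi_t=\mathcal M_t+(P_t+6s/K)\bar e_t$. By (11),

$$
\Phi_t\ge(1-2/K)\,o_t+(s/K)\,\bar e_t\ge0 .
$$

The supermartingale property and Lemma 4(a) give

$$
\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}+\kappa\,\bar e_{t-1}+\frac\kappa D\Big(P_t+\frac{6s}K\Big)\mathbb E_{t-1}\xi_t^2,
\qquad
\mathbb E_{t-1}\xi_t^2\le\Big(1+\frac1K\Big)\phi_to_{t-1}+C_K .
$$

Hence $\mathbb E_{t-1}\Phi_t\le(1+a_t)\Phi_{t-1}+C_K\tau/n$, with the predictable rate

$$
a_t=\frac Kn+\frac{K+1}{K-2}\cdot\frac{\kappa\phi_t}{D}\Big(P_t+\frac{6s}K\Big).
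$$

On every sample path, $\sum_t\kappa\phi_tP_t\le(s-P_n)P_n\le s^2/4$. Therefore

$$
\sum_ta_t\le\bar a:=K+\frac{K+1}{K-2}\Big(\frac14+\frac6K\Big)\tau .
$$

The expectation of $\Phi_t/\prod_{i\le t}(1+a_i)$ increases by at most $C_K\tau/n$ per step. It follows that $\mathbb E\Phi_n\le e^{\bar a}\big(N+C_K(1+\tau)\big)$. Choose $K$ large in terms of $\delta$, and absorb the factor $1+\tau$ into the exponential.

(c) Use Lemma 5 at $t=n$, with $K=\lceil\sqrt d\rceil$, $v=\mathbb E_nu$ and $a=1/(1+\lambda)$. The quantities $\mathbb E\dim W_n$, $s\,\mathbb Ee_n$ and $\mathbb E\,\mathcal E$ are all $o(d)$. Thus $\mathbb E|u-\hat u|^2\ge d/(1+\lambda)-o(d)$, and Lemma 1(c) finishes the proof. ∎

*Remark.* The Gaussian stimuli of [1] all satisfy $|x_t|^2\le2d$, except with probability at most $n_Be^{-d/8}$. Conditionally on that event they form a blind design, after replacing $\kappa$ by $2\kappa$ and $\sigma_\ell^2$ by $\sigma_\ell^2/2$. The blind bounds therefore apply to them, up to an additive $n_Be^{-d/8}$ in $\varepsilon$.

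### A.5 PADS

We return to the original model, with $k$ latents and nothing revealed. Write $p=P/d$.

**Lemma 6 (Probe stage).** Suppose that $p$ is bounded away from zero, $P=o(D)$ and $\kappa=o(p)$. After the probe stage, a block of energy $E$ along any adaptively chosen $q$ returns

$$
\hat r=\sqrt{E/D}\;\tilde U\big(U^\top q+\sqrt{\kappa/E}\,\nu\big)+z. \tag{12}
$$

The noises $\nu\sim N(0,\sigma_\ell^2I_k)$ and $z\sim N(0,I_d)$ are independent of each other, the parameters and the past. The matrix $\tilde U$ is the same in every round, and

$$
\tilde U=\sqrt p\,U+\Xi+\sqrt\kappa\,\mathcal N+O_P(P/\sqrt D)=\sqrt p\,U+\Xi+o_P(\sqrt P) \tag{13}
$$

in operator norm. Here $\Xi$ and $\mathcal N$ have independent $N(0,1)$ and $N(0,\sigma_\ell^2)$ entries, and are independent of $U$, $u'$ and the labels.

*Proof.* By (8), $R=D^{-1/2}(\sqrt p\,U+\sqrt\kappa\,\mathcal N)\Omega^\top+Z'$, where $Z'$ is standard Gaussian. The matrix $O=(RR^\top)^{-1/2}R$ has orthonormal rows. Applying it to (8) gives (12) with $\tilde U=O\Omega$.

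The signal part of $R$ has norm $O_P(\sqrt P)$, and $d=O(P)$. Hence $(RR^\top/D)^{-1/2}=I+O_P(\sqrt{P/D})$. Set $\Xi=Z'\Omega(\Omega^\top\Omega)^{-1/2}$, which is standard Gaussian given the parameters and labels. Then

$$
\frac{R\Omega}{\sqrt D}=(\sqrt p\,U+\sqrt\kappa\,\mathcal N)\frac{\Omega^\top\Omega}D+\Xi\Big(\frac{\Omega^\top\Omega}D\Big)^{1/2}.
$$

This matrix has norm $O_P(\sqrt P)$, and $\Omega^\top\Omega/D=I+O_P(D^{-1/2})$. Equation (13) follows. ∎

**Lemma 7 (Drive stage, ample labels).** In the ample regime, suppose that $s/S(\Gamma)\to1$ and $0<\Gamma'<\Gamma$. Suppose also that either $D/d\to\infty$ or $D=O(d)$. Then some design achieves $\mathbb E|u-\hat u|^2\le d/(1+\lambda+\Gamma')+o(d)$.

*Proof.* Say that a statistic $T$ has *level* $\Lambda$ if $T=\Lambda u+\sqrt\Lambda\,z+o_P(\sqrt d)$, with $z$ standard Gaussian and independent of $U$. In that case the law of large numbers gives

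$$
U^\top T/|T|=\sqrt{d\,\alpha(\Lambda)}\,\big(\mathbf e_1+o_P(1)\big). \tag{14}
$$

Moreover, $T/(1+\Lambda)$, projected onto the ball of radius $\sqrt d$, estimates $u$ with mean squared error $d/(1+\Lambda)+o(d)$. So it suffices to reach level $\lambda+\Gamma'$.

Least squares satisfies $\sqrt d\,\hat\beta^{\rm OLS}=\sqrt{1-m^2}\,u+mu'+M^{-1/2}z_0$, with an independent standard Gaussian $z_0$. Therefore $T_0=\lambda\sqrt{d/(1-m^2)}\,\hat\beta^{\rm OLS}$ has level $\lambda$.

*Case $D/d\to\infty$.* Let $P$ attain $S(\Gamma')$. We have $P>\Gamma'd$ and $Dh(\Gamma')/P\le S(\Gamma')$. With (4), these imply $P\asymp s\asymp d+\sqrt D$. Thus $P=o(D)$ and $\kappa=s/n_B=o(p)$, so Lemma 6 applies.

Fix an integer $J$ and set

$$
\gamma_j=\frac{j\Gamma'}J,\qquad e_j=\frac{\gamma_j}{p-\gamma_j},\qquad E_j=\frac Dd\cdot\frac{e_j-e_{j-1}}{\alpha(\lambda+\gamma_{j-1})}.
$$

In round $j=1,\dots,J$, run a block of energy $E_j$ along $T_{j-1}/|T_{j-1}|$ and form

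$$
T_j=T_0+\frac{\sqrt p}{1+e_j}\sum_{i=1}^j\sqrt{e_i-e_{i-1}}\;\hat r_i .
$$

We show by induction that $T_j$ has level $\lambda+\gamma_j$. Since $e_i-e_{i-1}\ge\Gamma'/(Jp)$, we have $\kappa/(dE_i)=O(\kappa p/D)=o(1)$. The latent noise is therefore negligible. By (12)–(14) and the induction hypothesis, for $i\le j$,

$$
\hat r_i=\sqrt{e_i-e_{i-1}}\,\big(\sqrt p\,u+\Xi\mathbf e_1+o_P(\sqrt P)\big)+z_i .
$$

In $T_j-T_0$, the coefficient of $u$ is $p\,\alpha(e_j)=\gamma_j$. The Gaussian noise is independent of that in $T_0$, and its variance is $p(e_j^2+e_j)/(1+e_j)^2=\gamma_j$. The remainder is $\sqrt p\,\alpha(e_j)\,o_P(\sqrt P)=o_P(\sqrt d)$. This completes the induction.

It remains to count trials. For $\gamma\in[\gamma_{j-1},\gamma_j]$, we have $\alpha(\lambda+\gamma)/\alpha(\lambda+\gamma_{j-1})\le1+\Gamma'/(J\lambda)$. Comparing the sum of the $E_j$ with the integral in (2) gives

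$$
P+\sum_jE_j\le\Big(1+\frac{\Gamma'}{J\lambda}\Big)S(\Gamma').
$$

By Lemma 2, for large fixed $J$ this is eventually at most a fixed fraction, less than one, of $s$. Rounding block lengths costs at most $d+J=o(n_B)$ trials. The design therefore fits the budget.

*Case $D=O(d)$.* Here $s\sim\Gamma d$ and $\kappa\to0$. Probe with $P=\Gamma'd$, and run one block of energy $\sqrt d$ along $T_0/|T_0|$. By (8) and (14), its signal has norm of order $d^{3/4}\gg\sqrt D$, so $\bar r/|\bar r|=g/\sqrt D+o_P(1)$.

This vector is independent of the probe noise. Hence $R\bar r/|\bar r|=\sqrt{\Gamma'}\,u+z+o_P(\sqrt d)$, with an independent standard Gaussian $z$. Adding $\sqrt{\Gamma'}$ times this vector to $T_0$ gives level $\lambda+\Gamma'$. ∎

**Lemma 8 (Drive stage, scarce labels).** In the scarce regime, let $L=\log(d/N)$ and suppose that $s/(2\sqrt{DL})\to\theta\in(1,\infty)$. Then PADS achieves $\varepsilon\to m^2$.

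*Proof.* Take $P=\sqrt{DL}$. Then $p\to\infty$ and Lemma 6 applies. Since $D\ge d^2$, equation (13) shows that with probability tending to one,

$$
\|\tilde U\|\le2\sqrt P,\qquad\big\|U^\top\tilde U/\sqrt{Pd}-I\big\|\le d^{-1/4}. \tag{15}
$$

*Starting point.* Let $q_0=X^\top y/|X^\top y|$, and write $\omega_j=U^\top q_j$ in each round $j$. Second moments give $|X^\top y|=O_P(\sigma_y\sqrt{n_Td})$ and

$$
U^\top X^\top y=n_TU^\top\beta+O_P(\sigma_y\sqrt{n_Td})=n_T\sqrt d\,\big(\sqrt{1-m^2}\,\mathbf e_1+o_P(1)\big).
$$

Thus $\omega_0/|\omega_0|\to\mathbf e_1$ in probability. With probability tending to one, $|\omega_0|\ge b_0:=\sqrt N/\min(L,N^{1/4})$. Note that $b_0\to\infty$ and $\log(d/b_0^2)\sim L$.

*Iteration.* Fix $\gamma\in(0,1/8)$ and put

$$
E=\frac{\gamma D}P,\qquad \varrho=e^{\gamma/2-4\gamma^2},\qquad J=\Big\lceil\frac{\log(\sqrt d/b_0)}{\log\varrho}\Big\rceil,\qquad b_j=\min(b_0\varrho^j,\gamma\sqrt d).
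$$

Then $J=O(\log d)$ and $\kappa/E=o(L/d)$. For $j<J$, run a block of energy $E$ along $q_j$ and set

$$
v_j=q_j+\sqrt{\gamma/d}\;\hat r_j,\qquad q_{j+1}=v_j/|v_j| .
$$

Let $\chi_j=|U^\top z_j|/\sqrt d+2|\nu_j|$, which has bounded mean. Since $\sum_{j<J}1/b_j\to0$, we have $\sum_{j<J}\chi_j/b_j=o_P(1)$. Chebyshev's inequality and a union bound give $|q_j+\sqrt{\gamma/d}\,z_j|\le\sqrt{1+\gamma}+d^{-1/4}$ for all $j<J$, with probability tending to one. On these events, (12) and (15) imply

$$
|U^\top v_j-(1+\gamma)\omega_j|\le d^{-1/4}|\omega_j|+\chi_j,\qquad
|v_j|\le\sqrt{1+\gamma}+d^{-1/4}+\frac{2\gamma(|\omega_j|+\chi_j)}{\sqrt d}. \tag{16}
$$

Suppose that $|\omega_j|\ge b_j$. Then, with $o(1)$ terms uniform in $j$,

$$
|\omega_{j+1}|\ge\frac{(1+\gamma-o(1))\,|\omega_j|}{\sqrt{1+\gamma}+o(1)+3\gamma|\omega_j|/\sqrt d}
\ge\frac{(1+\gamma-o(1))\,b_j}{\sqrt{1+\gamma}+o(1)+3\gamma^2}\ge\varrho\,b_j\ge b_{j+1}.
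$$

The second step holds because the first fraction increases with $|\omega_j|$. The third uses $\frac12\log(1+\gamma)-3\gamma^2>\log\varrho$. By induction, $|\omega_J|\ge\gamma\sqrt d$.

By (16), the unit vector $\omega_j/|\omega_j|$ moves by at most $2(d^{-1/4}+\chi_j/b_j)$ in round $j$. These movements sum to $o_P(1)$, so $\omega_J/|\omega_J|\to\mathbf e_1$ in probability.

*Final block.* Run a block of energy $\sqrt D$ along $q_J$. Since $p\to\infty$, equation (13) gives $\tilde U=\sqrt p\,(U+o_P(\sqrt d))$. The signal in (12) has norm $(1+o_P(1))L^{1/4}|\omega_J|\gg\sqrt d$, so

$$
\hat r/|\hat r|=u/\sqrt d+o_P(1).
$$

The bounded estimator $\hat\beta=\sqrt{1-m^2}\,\hat r/|\hat r|$ therefore has error tending to $m^2$.

The total energy is

$$
P+JE+\sqrt D=\Big(1+\frac1{1-8\gamma}+o(1)\Big)\sqrt{DL}.
$$

For small $\gamma$ the coefficient is below $2\theta$. Rounding costs $d+J+1=o(n_B)$ trials, so the design fits the budget. ∎

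### A.6 Optimal Value and Threshold

**Theorem 2 (Optimal value).** In the ample regime, fix $\Gamma>0$ and suppose that $s/S(\Gamma)\to1$. Then

$$
\varepsilon^*(n_B,n_T)\to\frac1{1+\lambda_T+\psi(\Gamma)},\qquad \frac{v_T}{\sigma_y^2d}\to\psi(\Gamma).
$$

*Proof.* By passing to subsequences, we may assume that $D=O(d)$ or $D/d\to\infty$. Lemmas 7 and 1(c), with $\Gamma'\uparrow\Gamma$, give the upper bound on $\varepsilon^*$. For the lower bound, we work in the setting of Section A.3 and show that every sequence of designs satisfies

$$
\mathbb E|u-\hat u|^2\ge\frac d{1+\lambda+\Gamma}-o(d). \tag{17}
$$

If $D=O(d)$, then $s\sim\Gamma d$. Reveal $g$ as well. The posterior of $u$ becomes Gaussian with precision $I+F+|g|^2G_n$, whose expected trace is at most $d+\lambda d+s+o(d)$. Jensen's inequality gives (17).

Now let $D/d\to\infty$. By (4), $s=O(d+\sqrt D)$, so $\tau=o(d)$. Choose $K\to\infty$ with $K^2(1+\tau)=o(d)$. Below, $\mathcal R_t$ denotes nonnegative random variables with $\max_t\mathbb E\mathcal R_t=o(d)$, which may change from line to line.

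*Step 1: only drive teaches the readout.* Put

$$
\tilde e_t=\epsilon^2\sum_{i\le t}\tilde\xi_i^2,\qquad \Delta'=\epsilon^2\sum_{i\le n}(\xi_i-\tilde\xi_i)^2.
$$

Then $e_t\le(1+1/K)\tilde e_t+2K\Delta'$. By concavity of $\alpha$, we get $\alpha(e_t)\le(1+1/K)\alpha(\tilde e_t)+2K\Delta'$. Consequently,

$$
\alpha(e_t)\Big(P_t+\frac{5s}K\Big)\le\alpha(\tilde e_t)P_t+\frac{11}Ks\,\alpha(\tilde e_n)+12Ks\Delta' .
$$

Lemma 4 gives $s\,\mathbb E\Delta'\le(K+\sigma_\ell^2)\tau$. Also $\tilde e_n\le s|u|^2/D$, so $s\,\mathbb E\alpha(\tilde e_n)\le\min(s,\tau d)=O(d)$. The last two terms therefore have mean $o(d)$.

*Step 2: current information limits the drive.* Define $\Lambda_t=\lambda+\alpha(\tilde e_t)P_t/d$. It is $\mathcal G_t$-measurable, because $V_{i-1}\subseteq W_t$ for $i\le t$. Apply Lemma 5 with $a=1/(1+\Lambda_t)$. Step 1 and Lemmas 1(c), 3 and 4(b) give

$$
\mathbb E\big[|\Pi^\perp_{W_t}(u-v)|^2\,\big|\,\mathcal G_t\big]\ge\frac d{1+\Lambda_t}-\mathcal R_t. \tag{18}
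$$

Take $v=0$. Since $|\Pi_{W_t}u|^2$ is $\mathcal G_t$-measurable and $\mathbb E\big||u|^2-d\big|\le\sqrt{2d}$, we obtain the pathwise bound

$$
|\Pi_{V_t}u|^2\le|\Pi_{W_t}u|^2\le d\,\alpha(\Lambda_t)+\mathcal R_t .
$$

By Lemma 4(a),

$$
\tilde e_t-\tilde e_{t-1}\le\frac{\kappa\phi_t}D\big(d\,\alpha(\Lambda_{t-1})+\mathcal R_{t-1}\big). \tag{19}
$$

*Step 3: integrate along the path.* Fix a sample path. Let $P=P_n$ and $\Gamma_n=\alpha(\tilde e_n)P/d$. If $P=0$, then $\Gamma_n=0$. Otherwise, define

$$
f(x)=1+\frac1{\lambda+\alpha(x)P/d}.
$$

This function is decreasing and is at most $1+1/\lambda$. Since $P_{t-1}\le P$, it satisfies $f(\tilde e_{t-1})\,\alpha(\Lambda_{t-1})\le1$. Thus (19) gives

$$
\frac Dd\int_0^{\tilde e_n}f(x)\,\mathrm dx\le\frac Dd\sum_tf(\tilde e_{t-1})(\tilde e_t-\tilde e_{t-1})\le s-P+\Big(1+\frac1\lambda\Big)\frac\kappa d\sum_t\mathcal R_{t-1}.
$$

The last term has mean $o(s)$. The substitution $\gamma=\alpha(x)P/d$ turns the left side into the second term of (2), with upper limit $\Gamma_n$. Hence

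$$
S(\Gamma_n)\le s\,(1+o_P(1)).
$$

By Lemma 2, $\Gamma_n\le\Gamma+o_P(1)$. Taking expectations in (18), with $t=n$ and $v=\mathbb E_nu$, proves (17). Lemma 1(c) converts it into the lower bound on $\varepsilon^*$.

Finally, the prior of $\beta$ is $N(0,I/d)$, so $\varepsilon^*(0,n')\to1/(1+x)$ whenever $n'/(\sigma_y^2d)\to x\in(0,\infty)$. This error is nonincreasing in $n'$, and the formula for $v_T$ follows. ∎

**Theorem 3 (All-or-nothing threshold).** In the scarce regime, suppose that $s/\big(2\sqrt{D\log(d/N)}\big)\to\theta\in(0,\infty)$. Then $\varepsilon^*(n_B,n_T)\to1$ if $\theta<1$, and $\varepsilon^*(n_B,n_T)\to m^2$ if $\theta>1$.

*Proof.* If $\theta<1$, choose $\delta>0$ with $(1+\delta)\theta^2<1$. Theorem 1(b) gives

$$
0\le1-\varepsilon^*\le2C_\delta\,(N/d)^{\,1-(1+\delta)\theta^2-o(1)}\to0 .
$$

If $\theta>1$, Lemma 8 gives $\limsup\varepsilon^*\le m^2$, and Lemma 1(b) gives $\liminf\varepsilon^*\ge m^2$. ∎
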